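# Hitting All Short Cycles: A Logarithmic Approximation and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Feedback Edge Set problem asks for the fewest edges that meet every cycle of length at most $L$ in an undirected graph on $n$ vertices. It is a covering problem with at most $L$ variables per inequality, so a ratio of $L$ is immediate, but it may have exponentially many inequalities. We give a deterministic polynomial-time algorithm with ratio $1+(L-1)(1-n^{-9/(L-1)})\le 1+9\ln n$.

Our main result is a matching lower bound, under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$. For every $\varepsilon\in(0,1)$ there are $c>0$ and $L_0$ such that no polynomial-time algorithm achieves the ratio $\min\{(1-\varepsilon)L,\ c\ln n\}$, for any efficiently computable $L=L(n)$ between $L_0$ and $n^{1-\varepsilon}$. Both results also hold when vertices are deleted instead of edges.

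**Key Words.** Feedback sets, Girth, Set cover, Randomized rounding, Hardness of approximation.

## 1. Introduction

**1.1. The Problem.** Let $G$ be a simple undirected graph on $n$ vertices and let $L\ge3$. A cycle is *short* if it has at most $L$ edges. The Partial Feedback Edge Set problem [GJ] is

$$
PFES(L):\quad\begin{cases}\min\sum_{e}x_e,\\ \sum_{e\in Z}x_e\ge1\quad\text{for every short cycle }Z,\\ x\in\{0,1\}^{E(G)}.\end{cases}
$$

It asks for the fewest deletions that raise the girth above $L$. The version with a variable for each vertex is denoted $PFVS(L)$.

Peleg, Schechtman and Wool [PSW] list $PFES(L)$, for fixed $L$, among the members of their class $ILP(k,b)$. This class consists of covering programs with at most $k$ variables per inequality and demands at least $b$. For $b=1$ and a large number $m$ of inequalities, they improve the trivial ratio $k$ to one of the form $k(1-(c/m)^{1/k})$, using randomized rounding with scaling.

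This expression is below $k$ by a constant factor exactly when $\log m=O(k)$. A graph may have $n^{\Theta(L)}$ short cycles, so for $PFES(L)$ it promises almost nothing. Yet the problem must eventually become easier as $L$ grows, since $PFES(n)$ is solved by a spanning forest. We ask at which value of $L$ the trivial ratio stops being the right one, and what replaces it.

**1.2. Related Work.** Yannakakis [Y] proved that deleting edges to destroy the cycles of a given length is NP-hard. Gishboliner and Honest [GH] recently extended this to every forbidden subgraph that contains a cycle. Krivelevich [Kr] gave a ratio of 2 for triangles. Kortsarz, Langberg and Nutov [KLN] obtained $L-1$ for cycles of odd length $L$, and showed that the triangle case is as hard to approximate as Vertex Cover.

For $PFVS(L)$ with fixed $L$, Guruswami and Lee [GL] proved hardness within $L-1-\varepsilon$, and posed the edge versions of their results as an open problem. Karthik and Minzer [KM] improved the factor to $L-\varepsilon$ for $L\ge4$. Both results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. When $L$ may grow with $n$, we know of no earlier polylogarithmic ratio and no earlier logarithmic lower bound, for either version.

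For general covering problems, Feige [Fe] established the threshold $\ln m$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Dinur, Guruswami, Khot and Regev [DGKR] proved that $ILP(k,1)$ is NP-hard to approximate within $k-1-\varepsilon$ for fixed $k$. Under Feige's assumption they also obtained a factor of about $k/2$ for $k$ up to a small power of $\log m$.

**1.3. New Results.** We first show that a fractional solution lets us replace the short cycles by at most $n^9$ inequalities. Rounding with scaling then gives, for both problems, for every $L$ and for arbitrary nonnegative costs, the ratio

$$1+(L-1)\bigl(1-n^{-9/(L-1)}\bigr)\ \le\ \min\{L,\ 1+9\ln n\}.$$

Our main result is Theorem 5.2. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$, it rules out the ratio $\min\{(1-\varepsilon)L,\ c_\varepsilon\ln n\}$, even with unit costs, for every efficiently computable $L(n)$ with $L_0(\varepsilon)\le L(n)\le n^{1-\varepsilon}$. Under this assumption and in this range, we conclude the following.

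- The best ratio is $\Theta(\min\{L,\log n\})$.
- If $L\to\infty$ and $L=o(\log n)$, the trivial ratio $L$ cannot be improved by any constant factor. If $L=\Omega(\log n)$, it can.

The obstacle to a logarithmic lower bound is the size of the graph. A covering instance with a gap of order $L$ has variables that occur in $2^{\Omega(L)}$ inequalities, since otherwise the greedy algorithm would close the gap. If each inequality is drawn as a separate cycle, as in [GL], the degrees are $2^{\Omega(L)}$. Avoiding accidental short cycles by a random construction then takes $2^{\Omega(L^2)}$ vertices, so this approach stops near $\sqrt{\log n}$.

In Section 4 we construct hard covering instances in which every inequality can be traced with only a constant amount of branching per variable. In Section 5 we turn these traces into cycles, at a cost in size that is exponential in $L$ rather than in $L^2$.

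## 2. Preliminaries

**2.1. Definitions and Notation.** We write $C^{\rm opt}$ and $C^*$ for the integral and fractional optima, and $x(Q)=\sum_{e\in Q}x_e$. The symbol $\log$ denotes the binary logarithm, and $[R]=\{1,\dots,R\}$. A *$p$-random* subset of $[R]$ contains each element independently with probability $p$. The probability that it belongs to a family $\mathcal F$ is $\mu_p(\mathcal F)$. Throughout, $\varphi$ is a 3SAT formula of size $N$.

We use the following known results.

*Label Cover* [ALM+], [R], [Fe]. There is a constant $\gamma>0$ with the following property. Given $\varphi$ and $u\ge1$, one can construct in time $N^{O(u)}$ a regular bipartite graph of degree $2^{O(u)}$, with a map $\pi_z:[R]\to[R]$ on each edge $z$, where $R=7^u$. A labeling of the nodes *satisfies* $z$ if $\pi_z$ sends the label of its left end to that of its right end. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-\gamma u}$ of them. (The usual form has degrees $3^u$ and $5^u$. Replacing each node by as many copies as its degree makes the graph regular and preserves the optimum.)

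*Frankl's lemma* [Fr] (see Lemmas 2.2 and 2.3 in the arXiv version of [DGKR]). Suppose that any $s$ members of $\mathcal F\subseteq2^{[R]}$, not necessarily distinct, have at least $t$ common elements. Then there is a family with the same number of sets of each size, in which every member $F$ satisfies $|F\cap[t+sj]|\ge t+(s-1)j$ for some $j\ge0$.

*Expanders* (for example, powers of the graphs in [Alo]). For $\eta,\zeta\in(0,1)$ and any finite vertex set, one can efficiently construct a regular multigraph of degree $(2/(\eta\zeta))^{O(1)}$ with the following property. For every set of density at least $\eta$, all but a fraction $\zeta$ of the vertices have a neighbor in the set.

*The Blakley–Roy inequality* [BR]. Suppose that a symmetric relation contains a fraction $\rho$ of the ordered pairs of a finite set. For independent uniform points $y_0,\dots,y_r$, the probability that all the pairs $(y_{i-1},y_i)$ are related is at least $\rho^r$.

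**2.2. Technical Lemmas.** For an integer $q\ge2^{200^4}$ put

$$h=\lfloor(\log q)^{1/4}\rfloor,\quad s'=\lfloor q/h\rfloor,\quad s=q-s',\quad p=\frac{h+3}{hq},\quad p'=\frac1{hq},\quad t=h^2q.\tag{1}$$

Then $h\ge200$, $q\ge2^{h^4}$, and $ps\ge(1+3/h)(1-1/h)\ge1+1/h$.

The first lemma is a quantitative form of a lemma in [DGKR]. We need $t$ to be nearly linear in $q$.

LEMMA 2.1. *If $\mu_p(\mathcal F)\ge1/h$, then some $s$ members of $\mathcal F$ cover all but fewer than $t$ elements of $[R]$.*

PROOF. Otherwise Frankl's lemma applies to the complements of the members. Let $S$ be a $p$-random set of positive integers. The lemma shows that $\mu_p(\mathcal F)$ is at most the probability that $|S\cap[t+sj]|\le j$ for some $j\ge0$.

Put $M_j=(h/(h+1))^{|S\cap[t+sj]|-j}$. Each step multiplies $M_j$ by an independent factor whose mean is at most
$$(1+1/h)e^{-ps/(h+1)}\le(1+1/h)e^{-1/h}\le1.$$
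So $(M_j)$ is a nonnegative supermartingale. The probability that it ever reaches 1 is at most $\mathbb E M_0\le e^{-pt/(h+1)}\le e^{-(h-1)}<1/h$, a contradiction. □

The second lemma will be used to cover the remaining elements by a few much sparser sets. Call $T\subseteq[R]$ *stubborn* for $\mathcal F$ if $|T|\le t$ and no $s'$ members of $\mathcal F$ cover $T$.

LEMMA 2.2. *If $\mu_{p'}(\mathcal F)\ge1/h$, then some set of at most $t^2$ elements meets every stubborn set.*

PROOF. Let $T$ be stubborn, and note that $T\ne\varnothing$. We first find an event of $\mu_{p'}$-probability at least $p'$ that depends only on the coordinates in $T$ and holds for no member of $\mathcal F$.

If some element of $T$ lies in no member, take the event of containing that element. Otherwise, repeatedly pick a member that covers at least $4h^3$ new elements of $T$, for as long as this is possible. At most $t/(4h^3)=q/(4h)\le s'/2$ members are picked. Let $T'$ be the part of $T$ still uncovered. Its elements can be covered one at a time, so stubbornness gives $|T'|>s'/2\ge q/(4h)$.

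Split $T'$ into $4h^3$ groups, each of size at least $q/(32h^4)$. No member of $\mathcal F$ meets all the groups. A $p'$-random set does so with probability at least
$$(64h^5)^{-4h^3}\ge2^{-h^4}\ge p'.$$
This gives the required event.

For $\nu$ disjoint stubborn sets these events are independent. Hence $1/h\le(1-p')^\nu$, and $\nu\le hq\ln h\le t$. The union of a maximal disjoint collection is the set we want. □

## 3. Structural Properties and the Algorithm

In this section an *element* is an edge in the case of $PFES$ and a vertex in the case of $PFVS$.

**3.1. Reduction to Polynomially Many Inequalities.** The next argument is akin to the one used to count nearly shortest cycles [Su]. Here it is applied to two measures of length at once.

PROPOSITION 3.1. *Given a feasible fractional solution $x$, one can list in polynomial time a family $\mathcal Q$ of at most $n^9/2$ sets of elements such that*

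1. *$|Q|\le L$ and $x(Q)\ge1$ for every $Q\in\mathcal Q$;*
2. *every short cycle contains a member of $\mathcal Q$.*

PROOF. Call a path *light* if it has at most $L/2$ elements and $x$-weight less than $1/2$. A path with no elements is light. Two different light paths cannot have the same ends, since their union would contain a short cycle of weight less than 1. Initial segments of light paths are light, so all light paths can be listed in polynomial time by extending them one step at a time.

A *piece* is a light path followed by one more element. There are at most $n^3$ pieces. Let $\mathcal Q$ consist of the unions of at most three pieces that satisfy condition 1. Then $|\mathcal Q|\le n^9/2$.

List the elements of a short cycle in cyclic order, and let $Q$ be the shortest initial segment with $x(Q)\ge1$. Divide $Q$ into parts by repeatedly removing the shortest initial segment that is not a light path, or the whole remainder if it is light. Every part is a piece.

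Each part except the last has weight at least $1/2$ or more than $L/2$ elements. Together these parts have weight less than 1 and fewer than $L$ elements, so there is at most one of each kind. Thus $Q$ has at most three parts, and $Q\in\mathcal Q$. □

**3.2. Rounding.** We now apply the rounding of [PSW], followed by a repair step. The resulting expression has the form obtained for Set Cover by Saket and Sviridenko [SS].

THEOREM 3.2. *For $PFES(L)$ and $PFVS(L)$ with nonnegative costs, and with $L$ part of the input, a deterministic polynomial-time algorithm finds a solution of cost at most*
$$\Bigl(1+(L-1)\bigl(1-n^{-9/(L-1)}\bigr)\Bigr)C^*\le(1+9\ln n)\,C^*.$$

PROOF. The relaxation can be solved by the ellipsoid method. To find a violated inequality, compute for each edge $uv$ a lightest $u$–$v$ path with at most $L-1$ edges in $G-uv$. Let $x$ be an optimal solution, and take $\mathcal Q$ from Proposition 3.1.

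Put $\alpha=n^{-9/(L-1)}$, and fix a rational $\lambda$ between $L(1-\alpha)$ and $L(1-\alpha)+\alpha/2$. Choose each element $e$ independently with probability $\min\{1,\lambda x_e\}$. By the inequality of arithmetic and geometric means, a set $Q\in\mathcal Q$ is missed with probability at most $(1-\lambda/L)^L\le\alpha^L$.

For each missed $Q$, add its cheapest element. This element costs at most $C^*$, because $x(Q)\ge1$. The result meets every short cycle. Its cost is at most that of the chosen elements plus $C^*$ times the number of missed sets. This upper bound has expectation at most
$$(\lambda+n^9\alpha^L/2)\,C^*\le\bigl(L-(L-1)\alpha\bigr)C^*.$$
Its conditional expectations are computable in polynomial time, so the choices can be made deterministically. Finally, $1-\alpha\le9\ln n/(L-1)$. □

## 4. Hard Covering Problems with Short Tours

The lower bound rests on the following theorem. Its tuples are the inequalities of an $ILP(k,1)$ instance. Properties (c) and (d) give a gap of nearly $k$, while (a) and (b) limit the branching needed to trace a tuple.

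THEOREM 4.1. *For every $\delta\in(0,1)$ there is a constant $K$ such that, given $\varphi$ and an integer $k^*\ge K$, the following can be constructed in time $(N^{\log k^*}2^{k^*})^{O_\delta(1)}$:*

- *a set $V$ of variables, partitioned into blocks of a common size $B\le K$;*
- *a family $\mathcal T$ of $k$-tuples of distinct variables, where $(1-\delta)k^*\le k\le k^*$;*
- *a number $U$ with $1\le U\le|V|$;*
- *a symmetric distance between blocks, with values in $\{0,1,2,\dots,\infty\}$, which is zero exactly for equal blocks. (No triangle inequality is required.)*

*These satisfy:*

(a) *For each $\ell\ge1$, at most $2^{K\ell}$ blocks lie within distance $\ell$ of any given block.*

(b) *In each tuple, the distances between the blocks of consecutive entries sum to at most $\delta k$.*

(c) *If $\varphi$ is satisfiable, some set of at most $(1+\delta)UB/k$ variables meets every tuple.*

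(d) *If $\varphi$ is unsatisfiable, and $I\subseteq V$ has at least $\delta B$ variables in all but at most $U$ blocks, then $I$ contains a tuple.*

The proof composes basic systems of increasing arity. A *system* consists of variables partitioned into blocks, together with a set of *anchors*. Each anchor has a set of blocks, called its *support*, and a family of tuples of variables from these blocks. An anchor *fails* for a set $I$ if none of its tuples lies inside $I$.

**4.1. The Basic System.** We use the biased long code as in [DGKR], but with different biases on the two sides of the Label Cover instance. This removes the need for their multilayered construction. Together with Lemma 2.2, it keeps the alphabet polynomial in the arity.

Given $q$, take the parameters (1). Take a Label Cover instance with $u=O(\log q)$ large enough that $t^32^{-\gamma u}\le1/h$, and let $A$ be the number of nodes on each side.

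The system $\mathcal S(q)$ has one block for each node. The block is a copy of $[hq]^R$, and we denote its size by $B(q)$. A variable $\omega$ of a left block represents the set $\{i:\omega_i\le h+3\}$. A variable of a right block represents $\{i:\omega_i=1\}$. Thus a uniform variable represents a $p$-random set on the left and a $p'$-random set on the right.

The anchors are the edges $z=(a,a')$, and the support of $z$ consists of the blocks of $a$ and $a'$. A tuple of $z$ is any sequence of $s$ distinct variables of $a$ followed by $s'$ distinct variables of $a'$ that satisfies the following condition. For every $i\in[R]$, either $i$ is in one of the $s$ left sets, or $\pi_z(i)$ is in one of the $s'$ right sets.

Call a block *thin* for $I$ if $I$ contains less than a fraction $1/h$ of it.

LEMMA 4.2. *If $\varphi$ is satisfiable, some set of $(1+4/h)AB(q)/q$ variables meets every tuple of $\mathcal S(q)$. If $\varphi$ is unsatisfiable and $D$ blocks are thin for $I$, then at most a fraction $D/A+1/h$ of the anchors fail for $I$.*

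PROOF. Given a satisfying labeling, take in each block the variables whose sets contain the label of the node. There are $(p+p')AB(q)$ of them, and they meet every tuple.

Now let $\varphi$ be unsatisfiable. At most a fraction $D/A$ of the anchors have a thin block. For each left node $a$ whose block is not thin, Lemma 2.1 gives $s$ variables of $I$ that leave uncovered a set $T_a$ with $|T_a|<t$. For each right node $a'$ whose block is not thin, apply Lemma 2.2 to the sets represented in $I$. This gives a set $\Lambda_{a'}$ with $|\Lambda_{a'}|\le t^2$.

Suppose that $z=(a,a')$ fails and has no thin block. Then $\pi_z(T_a)$ is stubborn, since otherwise we would obtain a tuple of $z$ inside $I$. Repeated entries cause no difficulty: $I$ has at least $B(q)/h\ge q$ variables in each of the two blocks, so repetitions can be replaced by unused variables. Therefore $\pi_z(T_a)$ meets $\Lambda_{a'}$.

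Choose labels uniformly from the nonempty sets $T_a$ and $\Lambda_{a'}$, and arbitrarily elsewhere. Each such $z$ is satisfied with probability at least $t^{-3}$. Hence these anchors form a fraction at most $t^32^{-\gamma u}\le1/h$. □

Since $R=q^{O(1)}$, there is an absolute integer $c_0\ge1$ such that $2^{q^{c_0}}$ bounds each of the following: $2B(q)$, the number of tuples of an anchor, and the number of anchors whose support contains a given block.

**4.2. Composition.** We first choose the arities. Let $M$ be a sufficiently large constant depending on $\delta$, let $k^*>M$, and put $\xi=1/(4c_0)$. Start with $y=k^*$. While $y>M^2$, record $q=\lfloor y^\xi\rfloor$ and replace $y$ by $y/q$. At the end $M<y\le M^2$, and we record $\lfloor y\rfloor$.

Let $q_1,\dots,q_J$ be the recorded numbers in reverse order. Put $k_0=1$, $k_j=q_1\cdots q_j$ and $k=k_J$. Let $h_j,A_j,B_j$ be the parameters of $\mathcal S(q_j)$.

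Let $y_j$ be the value of $y$ when $q_j$ was recorded. Then $(1-1/M)y_j\le k_j\le y_j$, so $(1-\delta)k^*\le k\le k^*$. For $j\ge2$ we have $y_{j-1}\ge y_j^{3/4}$, and therefore

$$q_j^{c_0}\le y_{j-1}^{1/3}\le\sqrt{k_{j-1}}.\tag{2}$$

Also $q_j\ge y_j^{\xi/2}$, which gives $\log q_j\ge(\xi/2)(1+\xi/2)^{j-1}\log M$. Hence every $q_j$ is large enough for (1). Moreover, $\sum_j1/h_j$ tends to 0 as $M\to\infty$, uniformly in $k^*$.

We define systems $\Sigma_j$ of arity $k_j$ by a localized form of the wreath product of hypergraphs. Let $\Sigma_1=\mathcal S(q_1)$. For $j\ge2$, place an expander $\Gamma$ on the anchors of $\Sigma_{j-1}$, with $\eta=1/h_{j-1}$ and $\zeta=1/(4h_j)$. Since $q_{j-1}\le q_j^{2/\xi}$, its degree is at most $2^{q_j}$ for large $M$. The system $\Sigma_j$ is as follows.

- It has a separate copy of the variables and blocks of $\Sigma_{j-1}$ for each variable $v$ of $\mathcal S(q_j)$.
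- Its anchors are the pairs $(z',z)$, with $z'$ an anchor of $\mathcal S(q_j)$ and $z$ an anchor of $\Sigma_{j-1}$.
- To form a tuple of $(z',z)$, take a tuple $(v_1,\dots,v_{q_j})$ of $z'$. Replace each $v_i$ by a tuple of some $\Gamma$-neighbor of $z$, taken in copy $v_i$. The neighbor may depend on $i$.
- The support of $(z',z)$ is the union of the supports of the neighbors of $z$, taken in every copy $v$ with $v$ in the support of $z'$.

All blocks have size $B=B_1$, and the entries of each tuple are distinct. A block of $\Sigma_j$ is called thin for $I$ if $I$ contains less than a fraction $1/h_1$ of it. Define

$$U_1=A_1,\qquad U_j=(1-4/h_{j-1})(1-1/h_j)A_jB_jU_{j-1}.$$

LEMMA 4.3. *If $\varphi$ is unsatisfiable and $D$ blocks of $\Sigma_j$ are thin for $I$, then at most a fraction $D/U_j+2/h_j$ of the anchors of $\Sigma_j$ fail for $I$.*

PROOF. The case $j=1$ is Lemma 4.2. For $j\ge2$, call a variable $v$ of $\mathcal S(q_j)$ *heavy* if copy $v$ has at least $(1-4/h_{j-1})U_{j-1}$ thin blocks. If $v$ is not heavy, then by induction at least a fraction $1/h_{j-1}$ of the anchors of $\Sigma_{j-1}$ do not fail in copy $v$.

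For an anchor $z$ of $\Sigma_{j-1}$, let $I_z$ be the set of all $v$ such that some neighbor of $z$ does not fail in copy $v$. For a uniform $z$, a variable that is not heavy lies outside $I_z$ with probability at most $1/(4h_j)$. So the expected number of variables outside $I_z$ is at most

$$\frac{D}{(1-4/h_{j-1})U_{j-1}}+\frac{A_jB_j}{2h_j}.$$

Each block of $\mathcal S(q_j)$ that is thin for $I_z$ accounts for more than $(1-1/h_j)B_j$ of these variables. If $(z',z)$ fails for $I$, then $z'$ fails for $I_z$. Applying Lemma 4.2 and averaging over $z$, we bound the failing fraction by

$$\frac D{U_j}+\frac1{2h_j(1-1/h_j)}+\frac1{h_j}\le\frac D{U_j}+\frac2{h_j}.\qquad\square$$

**4.3. Proof of Theorem 4.1.** Take the variables and tuples of $\Sigma_J$, and let $U=(1-3/h_J)U_J$. Then $1\le U\le|V|$. The block size $B$ is bounded because $q_1\le M^2$. For large $M$ we have $1/h_1\le\delta$, so Lemma 4.3 gives (d).

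If $\varphi$ is satisfiable, the Cartesian product of the sets from Lemma 4.2 meets every tuple. Its size is

$$\frac1k\prod_j(1+4/h_j)A_jB_j\le\exp\Bigl(O\Bigl(\sum_j1/h_j\Bigr)\Bigr)\frac{UB}k.$$

This gives (c) for large $M$.

We now define the distance. For each $j$, the blocks of $\Sigma_J$ are partitioned among copies of $\Sigma_j$. Put $\ell_j=\lceil\sqrt{k_{j-1}}\rceil$. The distance between two different blocks is $\ell_j$ for the least $j$ such that both lie in the support of one anchor in one copy of $\Sigma_j$. It is infinite if there is no such $j$.

Let $\Delta_j$ be the larger of two quantities in $\Sigma_j$: the maximum size of a support, and the maximum number of anchors whose support contains a given block. By construction $\Delta_j\le2^{2q_j^{c_0}}\Delta_{j-1}$. Since $k_j\ge4k_{j-1}$, inequality (2) gives $\log\Delta_j\le q_1^{c_0}+4\ell_j$. At most $1+\sum_{j:\ell_j\le\ell}\Delta_j^2$ blocks lie within distance $\ell$ of a block. The $\ell_j$ are distinct positive integers, so (a) follows for a suitable $K$.

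For each $j$, a tuple of $\Sigma_J$ is a concatenation of $k/k_j$ tuples from copies of $\Sigma_j$. A tuple of $\Sigma_1$ changes block once, at distance 1. For $j\ge2$, there are fewer than $k/k_{j-1}$ junctions between tuples of $\Sigma_{j-1}$ that lie inside a tuple of $\Sigma_j$, and each has distance at most $\ell_j$. The total distance is therefore at most

$$\frac k{q_1}+\sum_{j\ge2}\frac{2k}{\sqrt{k_{j-1}}}\le\frac{5k}{\sqrt{q_1}}\le\delta k.$$

This proves (b).

Finally, there are $\prod_jN^{O(\log q_j)}=N^{O(\log k)}$ anchors and, by (2), $N^{O(\log k)}2^{O(k)}$ variables. Let $P_j$ be the maximum number of ways to form a tuple of an anchor of $\Sigma_j$. Then $P_j\le(2^{2q_j^{c_0}}P_{j-1})^{q_j}$, so

$$\frac{\log P_j}{k_j}\le\frac{\log P_{j-1}}{k_{j-1}}+\frac2{\sqrt{k_{j-1}}}.$$

Hence $P_j=2^{O(k_j)}$, and everything can be listed in the stated time. □

## 5. The Randomized Reduction

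**5.1. The Main Results.** Both theorems hold for $PFES$ and for $PFVS$, with unit costs.

THEOREM 5.1. *For every $\varepsilon\in(0,1)$ there are constants $K_1,L_0$ and a randomized algorithm with the following properties. Given $\varphi$ and $L\ge L_0$, it runs in time at most $(N^{\log L}2^L)^{K_1}$. It outputs a number $Y$ and a graph with no cycle shorter than $L$, such that*

1. *if $\varphi$ is satisfiable, then $C^{\rm opt}\le Y$;*
2. *if $\varphi$ is unsatisfiable, then $C^{\rm opt}>(1-\varepsilon)LY$ with probability at least $3/4$.*

THEOREM 5.2. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$. For every $\varepsilon\in(0,1)$ there are $c>0$ and $L_0$ such that the following holds. Let the integer $L(n)$ be computable in time $n^{O(1)}$, with $L_0\le L(n)\le n^{1-\varepsilon}$ for all large $n$. Then no polynomial-time algorithm, deterministic or randomized, achieves the ratio*
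$$\min\{(1-\varepsilon)L(n),\ c\ln n\}$$
*on $n$-vertex graphs with $L=L(n)$ for all large $n$.*

We prove Theorem 5.1 for edges in Sections 5.2–5.4 and for vertices in Section 5.5. Theorem 5.2 is derived in Section 5.6. The graph is obtained from a random lift of a template. Random matchings were used to suppress unintended paths and cycles in [AZ] and [GL].

**5.2. The Construction.** Fix a positive rational $\theta\le\varepsilon/10$, and put

$$r=\lceil4/\theta\rceil,\qquad\delta=\tfrac12(\theta/2)^r,\qquad\ell_0=\lceil\theta L\rceil,\qquad\Xi=N^{\log L}2^L.$$

Apply Theorem 4.1 with this $\delta$ and with $k^*=L-3\ell_0$. Since $\delta\le\theta/4$, for large $L$ we have

$$k\ge(1-4\theta)L,\qquad k-4+4\ell_0>L.\tag{3}$$

Define, in this order,

$$a=2^{(B+1)^r},\qquad d=\lceil4a^4/\theta^2\rceil,\qquad\kappa=\delta\,2^{-B}(2d)^{-r},$$
$$d'=\lceil64Bd/\kappa^4\rceil,\qquad\kappa'=\tfrac12\kappa(2dd')^{-k},\qquad d''=\lceil4UBd/\kappa'^4\rceil.$$

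The numbers $a$, $d$, $1/\kappa$ and $d'$ are bounded in terms of $\varepsilon$, and $d''=\Xi^{O(1)}$. From now on implied constants may depend on $\varepsilon$.

*The template.* The template $H$ is a directed multigraph with arc lengths, and its nodes are the blocks. The arcs come in *bundles* of parallel arcs. We begin with two kinds.

- For each variable $v$ there is a bundle of $d$ loops of length 1 at its block. These loops have *color* $v$.
- For each ordered pair of blocks, possibly equal, at distance $\ell\le L$, there is a bundle of $d'$ *connectors* of length $\max\{1,\ell\}$.

Split each tuple into two *halves*, with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ entries. Divide each half into *runs* by cutting after every $r$th entry and at every change of block.

A *word* for a run is a walk in $H$ that traverses one loop of each of the run's colors, in order. Each loop may be traversed in either direction. A word for a half consists of words for its runs, joined by connectors traversed forward. A half has at most $(2dd')^k$ words. The third kind of arc joins the halves.

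- For each tuple and each pair $(w_1,w_2)$ of words for its two halves, there is a new bundle of $d''$ *links* of length $\ell_0$, from the end of $w_1$ to the start of $w_2$.

The walk formed by $w_1$, one of these links, and $w_2$ is a *route*. Each link lies on exactly one route. By (b), the connectors of a route have total length at most $\delta k+k/r\le\ell_0$. So a route has length at most $k+2\ell_0\le L-\ell_0$.

Put $g=\lceil(1+1/\theta)L\rceil$. We claim that $H$ has at most $W=\Xi^{O(1)}$ walks of length at most $g$, where arcs may be traversed in either direction. There are at most $4^g$ ways to specify the lengths of the steps and which steps are links. By (a), a step of length $\ell$ that is not a link can be taken in $2^{O(\ell)}$ ways. There are $\Xi^{O(1)}$ nodes and links in all, and the walk uses at most $g/\ell_0=O(1)$ links. This proves the claim. We take $W\ge g$.

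*The lift.* Let $f=\lceil20Wg/\theta\rceil$. Replace each node of $H$ by a *fiber* of $f$ vertices, indexed by $[f]$. For each arc, choose an independent uniform permutation of $[f]$. Replace the arc by the $f$ arcs that this permutation defines from the fiber of its tail to the fiber of its head. These arcs inherit its length and color. Every walk in $H$ has $f$ lifts, with distinct starting points and distinct endpoints.

Call an arc of the lift *bad* if it lies on a cycle of length at most $g$. Here directions are ignored, and loops and pairs of parallel arcs count as cycles.

LEMMA 5.3. *With probability at least $4/5$, there are at most $\theta f$ bad arcs and the following holds. For every bundle of $m$ arcs, and all subsets $S,T$ of its tail and head fibers, the number $e(S,T)$ of its lifted arcs from $S$ to $T$ satisfies*

$$\bigl|e(S,T)-m|S||T|/f\bigr|\le\sqrt m\,f.\tag{4}$$

PROOF. A cycle with $j\le g$ arcs projects to a walk in $H$. Given the walk, there are at most $f^j$ choices for the vertices of the cycle. Its $j$ distinct arcs are present with probability at most $(f-g)^{-j}$. The expected number of cycles of length at most $g$ is thus at most $2W$. With probability at least $9/10$, there are at most $20Wg\le\theta f$ bad arcs.

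The number $e(S,T)$ is a sum of $m$ independent hypergeometric variables, each with at most $f$ draws. By Hoeffding's bound, which also applies to sampling without replacement [Hoe], (4) fails with probability at most $2e^{-2f}$. There are at most $W$ bundles, and $4^f$ pairs $S,T$ for each. Finally, $2W4^fe^{-2f}<1/10$. □

*The graph.* Delete the bad arcs and forget directions. Consecutive arcs of a route are different. So a lifted route with no bad arc is a walk without backtracking whose arcs form a forest, and hence it is a simple path.

Join the two ends of each such lifted route by a new *closing arc*, whose length makes the total exactly $L$. This length is at least $\ell_0$. Call the resulting cycles *planted*. Finally, replace every arc of length $\ell$ by a path with $\ell$ edges. This is the graph $G$, and it is constructed in time $\Xi^{O(1)}$.

**5.3. Satisfiable Formulas.**

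PROPOSITION 5.4. *The short cycles of $G$ are exactly the planted cycles.*

PROOF. Let $Z$ be a short cycle, viewed before subdivision. It uses $j\le1/\theta$ closing arcs. Let $Z_1,\dots,Z_j$ be their planted cycles. The sum $Z+Z_1+\dots+Z_j$ modulo 2 has even degrees, contains no closing arc, and has length at most $g$. Since the bad arcs were deleted, it is empty. So $Z=Z_1+\dots+Z_j$ and $j\ge1$. It remains to exclude $j\ge2$.

The union of the $j$ lifted routes has length at most $g$, so it is a forest. Each of its $j$ links lies on only one of these routes. Contract all its other arcs. The result is a forest with $j$ edges, and it has at least two leaves.

Each of the $2j$ lifted half-words is contracted to an end of its own link. A leaf therefore comes from exactly one lifted half-word. That half-word shares no arc with the others, and so it lies in $Z$.

If $j\ge2$, then $Z$ contains two disjoint lifted half-words, each of length at least $k/2-2$. It also contains two links and two closing arcs. Its length is at least $k-4+4\ell_0$, which exceeds $L$ by (3). □

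In particular, $G$ is simple and has no cycle shorter than $L$. Suppose that $\varphi$ is satisfiable. Delete all edges whose colors belong to the set given by (c). Every planted cycle carries all the colors of some tuple, so

$$C^{\rm opt}\le Y:=(1+\delta)UBdf/k.$$

**5.4. Unsatisfiable Formulas.** Assume that $\varphi$ is unsatisfiable and that the conclusions of Lemma 5.3 hold. We show that

$$C^{\rm opt}>(1-2\theta)UBdf.\tag{5}$$

By (3), the right-hand side is at least $(1-7\theta)LY$. So (5) proves Theorem 5.1 for edges.

Suppose that a solution has at most $(1-2\theta)UBdf$ edges. Replace each of its edges by the arc containing it, and then replace each closing arc by the link of its planted cycle. Add all bad arcs. We obtain a set $X$ of at most $(1-\theta)UBdf$ arcs of the lift, and $X$ meets every lifted route. Call a walk in the lift *free* if it avoids $X$. We shall find a free lifted route.

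Call a block *costly* if more than $(1-\theta)Bdf$ arcs of $X$ have their tails in its fiber. At most $U$ blocks are costly.

PROPOSITION 5.5. *Every block $\beta$ that is not costly has a subset $I_\beta$ of at least $\delta B$ variables with the following property. Every run with entries in $I_\beta$ has a word with at least $\kappa f$ free lifts.*

PROOF. Let $F$ be the fiber of $\beta$. For a sequence $\sigma$ of at most $r$ variables of $\beta$, let $E_\sigma\subseteq F$ be the set of endpoints of free walks with color sequence $\sigma$. Arcs may be used in either direction, and $E_\varnothing=F$. These sets generate a partition of $F$ into at most $a$ atoms.

For $v\in\beta$, let $D_v$ be the smallest symmetric relation on $F$ that contains $E_\sigma\times(F\setminus E_{\sigma v})$ for all $\sigma$ of length less than $r$. Every arc of color $v$ whose ends are related by $D_v$ belongs to $X$.

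Let $x_v$ be the fraction of the $df$ arcs of color $v$ that belong to $X$. The relation $D_v$ is a disjoint union of at most $a^2$ products of atoms. By (4),

$$|D_v|/f^2\le x_v+a^2/\sqrt d\le x_v+\theta/2.$$

Since $\beta$ is not costly, the average of $1-|D_v|/f^2$ over $v\in\beta$ is at least $\theta/2$.

Choose $y_0,\dots,y_r\in F$ uniformly and independently, and put
$$I(y)=\{v\in\beta:(y_{i-1},y_i)\notin D_v\text{ for }i=1,\dots,r\}.$$
The Blakley–Roy inequality and convexity give $\mathbb E|I(y)|\ge(\theta/2)^rB=2\delta B$. Hence $|I(y)|\ge\delta B$ with probability at least $\delta$. Some fixed set $I_\beta$ of at least $\delta B$ variables therefore equals $I(y)$ with probability at least $\delta2^{-B}$.

Let $\sigma=(v_1,\dots,v_j)$ be a run with entries in $I_\beta$. Whenever $I(y)=I_\beta$, induction on $i$ shows that $y_i\in E_{v_1\cdots v_i}$ for all $i\le j$. As $y_j$ is uniform, $|E_\sigma|\ge\delta2^{-B}f$. The run has at most $(2d)^r$ words, so one of them has at least $\kappa f$ free lifts. □

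By (d), the union of the sets $I_\beta$ contains a tuple. Fix such a tuple. None of its entries lies in a costly block.

PROPOSITION 5.6. *Each half of this tuple has a word with at least $\kappa'f$ free lifts.*

PROOF. Let $S_i$ be the set of endpoints of free lifts of words for the first $i$ runs of the half. We show by induction that $|S_i|\ge\kappa f/2$. Proposition 5.5 gives this for $i=1$.

Choose a word for run $i+1$ whose free lifts start at a set $T$ with $|T|\ge\kappa f$. Let $T'$ be the set of vertices of $T$ that cannot be reached from $S_i$ by a connector outside $X$. If $|T'|\ge\kappa f/2$, then by (4) the number of connectors from $S_i$ to $T'$ is at least

$$\Bigl(\frac{\kappa^2}4-\frac1{\sqrt{d'}}\Bigr)d'f\ge\frac{\kappa^2d'f}8>Bdf.$$

All of them belong to $X$, which is impossible because the block of run $i$ is not costly. Hence $|S_{i+1}|\ge|T\setminus T'|\ge\kappa f/2$.

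The words for the whole half thus have at least $\kappa f/2$ free lifts in total. There are at most $(2dd')^k$ such words, and the proposition follows. □

Let $w_1,w_2$ be these words for the two halves. Let $S$ be the set of endpoints of the free lifts of $w_1$, and let $T$ be the set of starting points of the free lifts of $w_2$. By (4), the bundle of links for $(w_1,w_2)$ has at least

$$\Bigl(\kappa'^2-\frac1{\sqrt{d''}}\Bigr)d''f\ge2UBdf>|X|$$

lifted arcs from $S$ to $T$. One of them lies outside $X$ and completes a free lifted route. This contradiction proves (5).

**5.5. Deleting Vertices.** For $PFVS$ the template is simpler. Its nodes are the variables, and there are no colored loops. For each ordered pair of variables whose blocks are at distance $\ell\le L$, there is a bundle of $d'$ connectors of length $\max\{1,\ell\}$. Each entry of a tuple is a run by itself, whose only word is the walk with no arcs. Set $d=1$ and $\kappa=\theta/2$. Define $d'$, $\kappa'$, $d''$, the links, the lift and $G$ as before.

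A word for a half has length at least $k/2-2$, and a route has length at most $k+\delta k+\ell_0\le L-\ell_0$. The count of walks in $H$ still follows from (a). Hence Lemma 5.3 and Proposition 5.4 hold with the same proofs. If $\varphi$ is satisfiable, deleting the fibers of the variables given by (c) shows that $C^{\rm opt}\le Y$.

Let $\varphi$ be unsatisfiable, and suppose that a solution has at most $(1-2\theta)UBf$ vertices. Replace each subdivision vertex in it by an end of its arc, and add the tails of all bad arcs. We obtain a set $X$ of at most $(1-\theta)UBf$ vertices of the lift that meets every lifted route.

Call a block costly if the fibers of its variables contain more than $(1-\theta)Bf$ vertices of $X$. At most $U$ blocks are costly. In any other block, at least $\theta B/2\ge\delta B$ variables have at least $\kappa f$ vertices of their fiber outside $X$. This is the conclusion of Proposition 5.5.

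Now $X$ contains no arcs, so in Proposition 5.6 and in the final step it suffices that the arc counts obtained there are positive. We again find a free lifted route. This proves (5) and completes the proof of Theorem 5.1. □

**5.6. Proof of Theorem 5.2.** Take $K_1\ge1$ and $L_0$ from Theorem 5.1. Given a formula of large size $N$, put

$$\lambda=\lceil(8K_1/\varepsilon)\log N\log\log N\rceil,\qquad n=2^\lambda,\qquad L_1=\lfloor\varepsilon\lambda/(4K_1)\rfloor.$$

Let $L=L(n)$, $j=\lceil L/L_1\rceil$ and $L'=\lfloor L/j\rfloor$. Then $L'\le L_1$, and either $L'=L$ or $L'\ge\lfloor L_1/2\rfloor$. In both cases $L'\ge L_0$.

Apply Theorem 5.1 with parameter $L'$. Since $\log L_1\le2\log\log N$, the graph has at most $n^{\varepsilon/2}$ vertices and edges in total. Replace each edge by a path with $j$ edges. Cycles of length at most $L$ in the new graph correspond exactly to cycles of length at most $L'$ in the old one, so the optimum is unchanged in both problems. The new graph has at most $jn^{\varepsilon/2}\le n$ vertices. Add isolated vertices to reach $n$.

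The gap is $(1-\varepsilon)L'\ge\min\{(1-\varepsilon)L,\ c\ln n\}$ for a constant $c=c(\varepsilon)>0$. An algorithm with this ratio would therefore decide 3SAT with bounded error in time $n^{O(1)}=N^{O(\log\log N)}$. □

**5.7. Final Remarks.**

1. The graphs of Theorem 5.1 have no cycle shorter than $L$. The theorem therefore also applies to the problem of meeting all cycles of length exactly $L$, studied in [KLN].

2. For fixed $L\ge L_0$ the reduction runs in polynomial time. The factor $(1-\varepsilon)L$ then requires only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not know whether the logarithmic bound can be based on $\mathrm P\ne\mathrm{NP}$.

3. Some upper bound on $L$ is necessary in Theorem 5.2, since $PFES(n)$ is solvable in polynomial time.

4. Our constant $c$ is extremely small, and the constant 9 in Theorem 3.2 has not been optimized. The correct coefficient of $\ln n$ remains open.
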